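\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\op}[1]{\prescript{o}{}{#1}}
\newcommand{\one}{\mathbf 1}
\def\reals{\mathbb{R}}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\C{{\cal C}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\K{{\cal K}}
\def\N{{\cal N}}
\def\O{{\cal O}}
\def\Z{{\cal Z}}
\def\sgn{\mathop{\rm sgn}\nolimits}
\def\Cov{\mathop{\rm Cov}\nolimits}
\def\opt{{\rm OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A sharp Jensen inequality for processes of bounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how much variation it costs to make a process of bounded variation (BV) adapted while keeping Jensen's inequality up to a factor $\kappa>1$. Every nonadapted process of integrable variation in a $d$-dimensional normed space can be replaced by a single adapted one that increases no nonnegative optional convex integral functional by more than the factor $\kappa$, and whose expected variation is larger by at most the factor $d\kappa/(\kappa-1)$. This constant is optimal for the $\ell_1$-norm, for all $d$ and $\kappa$, and optimal up to a universal factor for every norm. We deduce sharp bounds for the value of foresight in convex singular control and for the representation of bounded quasimartingales as optional projections of bounded BV processes. It also follows that the competitive ratio of convex function chasing in $\ell_1^d$ is exactly $d+1$.
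\end{abstract}

\section{Introduction}

This article is concerned with the inequality
\begin{equation}\label{eq:jensen}
E\int_{[0,T]}h_t(y_t)d\mu_t\le\kappa E\int_{[0,T]}h_t(x_t)d\mu_t,
\end{equation}
where $x$ is a given, not necessarily adapted, $\reals^d$-valued process of bounded variation. We look for an adapted process $y$ that satisfies \eqref{eq:jensen} for all nonnegative optional convex normal integrands $h$ and all atomless optional random measures $\mu$ at once. By Jensen's inequality, the optional projection of $x$ does this with $\kappa=1$; see \cite{kp15,pp16}. The projection, however, may have infinite variation even when $x$ is constant in time. Pennanen and Perkki\"o meet this difficulty in the proof of their interchange rule \cite[Theorem~4]{pp16}, and they overcome it by approximating the projection with step processes. The approximation depends on $h$, needs an interior point of its domain and comes with no estimate for the variation. We ask whether the projection has a substitute within BV processes that depends on $x$ and $\kappa$ alone, and how large its variation has to be.

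The answer is as follows. Let $\|x\|$ be the total variation of $x$, initial value included, with respect to a norm on $\reals^d$. For every $\kappa>1$, there is an adapted $y$ that satisfies \eqref{eq:jensen} and
\begin{equation}\label{eq:var}
E\|y\|\le\frac{d\kappa}{\kappa-1}E\|x\|.
\end{equation}
For the $\ell_1$-norm, the constant cannot be lowered for any $d$ or $\kappa$. For the Euclidean norm, it cannot be lowered by more than a factor of $100$, and for an arbitrary norm, by more than a universal factor. We do not determine the exact constant for the Euclidean norm when $d\ge2$.

The result bounds the value of foresight in convex singular control. In dual form, it gives a bounded version of the fact that regular quasimartingales are optional projections of continuous processes of integrable variation \cite[Corollary~7]{pp16}. The examples that prove optimality also give the exact trade-off between service and movement costs in the online problem of chasing convex functions in $\ell_1^d$.

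The existence of $y$ is derived by a separation argument from a theorem of Sellke~\cite{sel20} on that online problem. The problem goes back to \cite{fl93}, and a bound linear in $d$ was found independently in \cite{aggt21}. Weighting the two costs differently is the idea behind the unfair competitive ratios of metrical task systems; see \cite{bb00}. Most of our work is in the lower bound. Sellke's competitive ratios are $d$ for convex sets and $d+1$ for convex functions. The first is optimal for $\ell_\infty^d$; see \cite{sel20}. The second is optimal for $d=1$ by \cite{as18} and, to our knowledge, was not known to be optimal for any norm with $d\ge2$. The closest earlier result is that of Christianson~\cite{chr26}, who proves a lower bound of order $d$ for convex sets in every norm by embedding the recursive construction of \cite{bcr23}. Convex sets correspond to integrands with values in $\{0,+\infty\}$, for which \eqref{eq:jensen} does not depend on $\kappa$. Our examples show that the factors $d$ and $\kappa/(\kappa-1)$ multiply, and they give the exact constant. They are built from $d$ two-state Markov processes that run on widely separated time scales. Outside the $\ell_1$-case, three ingredients are shared with earlier work: a recursion with a square-root gain in each step appears in \cite{bcr23}, while the comparison of $\ell_1$- with $\ell_\infty$-variation and the use of Milman's theorem appear in \cite{chr26}.

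Section~\ref{sec:upper} proves \eqref{eq:var}, first in discrete and then in continuous time. Section~\ref{sec:lower} constructs the examples, proves the main result, Theorem~\ref{thm:main}, and derives its consequences. The theorems of Sellke and Milman are stated in the appendix.

\section{Projections of BV processes}\label{sec:upper}

Throughout, $|\cdot|$ is a norm on $\reals^d$, $|\cdot|_*$ is its dual norm, $\kappa\in(1,\infty)$ and
\[
\kappa':=\frac{\kappa}{\kappa-1}.
\]
The substitute for the projection will be a conditional expectation with respect to a density bounded by $\kappa$. Let $(\Xi,\A,\eta)$ be a finite measure space, let $\G\subseteq\A$ be a $\sigma$-algebra and let $\xi\in L^1(\eta;\reals^d)$. We define
\begin{align*}
\Z&:=\{Z\in L^\infty(\eta)\mid 0\le Z\le\kappa,\ E_\eta[Z\mid\G]=1\},\\
K(\xi\mid\G)&:=\{E_\eta[Z\xi\mid\G]\mid Z\in\Z\}.
\end{align*}
This is a conditional version of the zonoid trimmed region of \cite{km97}, and \eqref{eq:cvar} below is the corresponding version of the formula of \cite{ru00} for conditional value at risk. The appendix contains a proof of the following.

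\begin{lemma}\label{lem:trim}
The set $K(\xi\mid\G)$ is convex and weakly compact in $L^1(\G;\reals^d)$ and, for $\beta\in L^\infty(\G;\reals^d)$,
\begin{equation}\label{eq:cvar}
\max_{y\in K(\xi\mid\G)}\int\beta\cdot y\,d\eta=\inf_\alpha\int[\alpha+\kappa(\beta\cdot\xi-\alpha)^+]d\eta,
\end{equation}
where $\alpha$ ranges over simple $\G$-measurable functions. For $y\in L^1(\G;\reals^d)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $y\in K(\xi\mid\G)$,
\item[(b)] $\int h(y)d\eta\le\kappa\int h(\xi)d\eta$ for every nonnegative convex normal $\G$-integrand $h$,
\item[(c)] $\ell(y)^+\le\kappa E_\eta[\ell(\xi)^+\mid\G]$ $\eta$-a.e.\ for every affine $\ell:\reals^d\to\reals$.
\end{enumerate}
\end{lemma}

\subsection{Discrete time}

Given a sequence $z=(z_1,\dots,z_n)$ in $\reals^d$, we write $\|z\|:=\sum_{i=1}^n|z_i-z_{i-1}|$, where $z_0:=0$.

\begin{lemma}\label{lem:discrete}
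Let $\G_1\subseteq\dots\subseteq\G_n$ be $\sigma$-algebras in a probability space and let $\xi_1,\dots,\xi_n$ be integrable random vectors. There exist $y_i\in K(\xi_i\mid\G_i)$ with
\[
E\|y\|\le d\kappa'E\|\xi\|.
\]
If $\|\xi\|\le b$ for a constant $b$, they can be chosen so that, in addition,
\begin{equation}\label{eq:mom}
E\|y\|^k\le k!\,[(d\kappa'+1)b]^k\qquad k=1,2,\dots.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $V:=E\|\xi\|>0$. Let $\K:=\prod_iK(\xi_i\mid\G_i)$ and let $\C$ be the set of adapted sequences $y$ with $E\|y\|\le d\kappa'V$. Both sets are convex and bounded in $\prod_iL^1(\G_i;\reals^d)$, the first is weakly compact and the second is closed. Assume that they are disjoint. There is then a bounded adapted sequence $\beta$ with
\[
\max_{y\in\K}E\sum_i\beta_i\cdot y_i<\inf_{y\in\C}E\sum_i\beta_i\cdot y_i.
\]
Since both sets are bounded, we may take the $\beta_i$ simple. By \eqref{eq:cvar}, there are simple adapted $\alpha_i$ such that the functions $f_i(z):=(\beta_i\cdot z-\alpha_i)^+$ satisfy
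\[
\kappa E\sum_if_i(\xi_i)<\inf_{y\in\C}E\sum_i(\beta_i\cdot y_i-\alpha_i)\le\inf_{y\in\C}E\sum_if_i(y_i).
\]
Choose $F>E\sum_if_i(\xi_i)$ so that $\kappa F$ is still strictly smaller than the right side, and let $\lambda:=(\kappa-1)F/V$.

We now apply Sellke's rule (Theorem~\ref{thm:sellke}) to $f_1/\lambda,\dots,f_n/\lambda$ for each $\omega$. Since $(f_1,\dots,f_i)$ is $\G_i$-measurable and takes finitely many values, the resulting sequence $y$ is adapted. Comparison with $\xi$ gives $E[\opt]\le F/\lambda+V=\kappa'V$. Thus $y\in\C$ and $E\sum_if_i(y_i)\le\lambda\kappa'V=\kappa F$, which contradicts the choice of $F$. This proves the first claim.

Assume now that $\|\xi\|\le b$, and let $y$ minimize the weakly lower semicontinuous function $E\|y\|$ over $\K$. Note that $|y_j|\le b$ for all $j$. Fix $i$ and $A\in\G_i$. The first claim, applied to $(\one_A\xi_j)_{j\ge i}$, gives $y'_j\in K(\one_A\xi_j\mid\G_j)$ with
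\[
E\Big[|y'_i|+\sum_{j>i}|y'_j-y'_{j-1}|\Big]\le d\kappa'bP(A).
\]
If $y_j$ is replaced by $y_j'$ on $A$ for all $j\ge i$, we get another element of $\K$, as is seen by pasting the densities. Minimality of $y$ and the bound $|y_{i-1}|\le b$ therefore give
\[
E\Big[\sum_{j\ge i}|y_j-y_{j-1}|\ \Big|\ \G_i\Big]\le(d\kappa'+1)b.
\]
Now \eqref{eq:mom} is the usual energy inequality: one bounds $\|y\|^k$ by
\[
k!\sum_{i_1\le\dots\le i_k}\prod_{l=1}^k|y_{i_l}-y_{i_l-1}|
\]
and sums over $i_k,i_{k-1},\dots,i_1$ in turn, conditioning each time on the $\sigma$-algebra of the preceding index.
\end{proof}

\subsection{Continuous time}

Let $(\Omega,\F,(\F_t)_{t\ge0},P)$ be a complete filtered probability space that satisfies the usual hypotheses, and let $\O$ be the optional $\sigma$-algebra. As in \cite{pp16}, $X$ is the space of left-continuous $\reals^d$-valued functions of bounded variation that are constant after $T$. We give it the norm
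\[
\|x\|:=|x_0|+|Dx|([0,T]),
\]
and we write $x_+$ for the function $t\mapsto x_{t+}$. Let $L^1(X)$ be the space of measurable processes $x$ with paths in $X$ and $E\|x\|<\infty$, and let $\N^1$ be its subspace of adapted processes. The space $\N^\infty$ consists of the $x\in\N^1$ for which $\|x\|$ is essentially bounded.

By an atomless optional random measure $\mu$, we mean the differential of a continuous nondecreasing adapted process on $[0,T]$. We write
\[
I_h(x):=\int_{[0,T]}h_t(x_t)d\mu_t.
\]
A process $y\in\N^1$ will be called a {\em $\kappa$-projection} of $x\in L^1(X)$ if $EI_h(y)\le\kappa EI_h(x)$ for every such $\mu$ and every optional convex normal integrand $h$ with values in $[0,+\infty]$.

\begin{theorem}\label{thm:upper}
Every $x\in L^1(X)$ has a $\kappa$-projection $y$ with
\[
E\|y\|\le d\kappa'E\|x\|.
\]
If $\|x\|\le b$ for a constant $b$, then $y$ can be chosen so that \eqref{eq:mom} holds as well.
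\end{theorem}

\begin{proof}
Let $S:=\mathbb Q\cap[0,T)$. By Lemma~\ref{lem:trim}, the set $\prod_{t\in S}K(x_{t+}\mid\F_t)$ is compact in the product of the weak topologies. Given a finite $J\subset S$, consider those of its elements $\bar y$ whose restriction $\bar y_J$ satisfies $E\|\bar y_J\|\le d\kappa'E\|x\|$ and, if $\|x\|\le b$, also \eqref{eq:mom}. They form a nonempty set by Lemma~\ref{lem:discrete}. The set is closed by convexity and Fatou's lemma, and it decreases when $J$ increases. Hence there is a $\bar y$ that satisfies the bounds for all $J$. By monotone convergence, $\sup_J\|\bar y_J\|$ satisfies the same bounds.

In particular, almost every path of $\bar y$ has bounded variation on $S$. For $t\in[0,T)$, let $\hat y_t$ be the limit of $\bar y_r$ as $r\in S$ decreases strictly to $t$. Define $y_0:=\hat y_0$, $y_t:=\hat y_{t-}$ for $t\in(0,T]$ and $y_t:=y_T$ for $t>T$. By the usual hypotheses, $y$ is adapted. Since $\|y\|\le\sup_J\|\bar y_J\|$, it satisfies the stated bounds.

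Let $\ell$ be affine. The process $\ell(x_+)^+$ is right-continuous and has an integrable supremum, so its optional projection $U$ is right-continuous; see \cite[VI.47 and VI.50]{dm82}. By Lemma~\ref{lem:trim}, $\ell(\bar y_r)^+\le\kappa U_r$ for all $r\in S$ almost surely. Taking right limits, we get
\begin{equation}\label{eq:hinge}
\ell(y_{t+})^+\le\kappa U_t\quad\forall t\in[0,T)
\end{equation}
almost surely.

Assume first that $\mu([0,T])$ is bounded and let $\eta(A):=E\int\one_Ad\mu$. Then $x$ and $y$ are $\eta$-integrable, and the optional projection is the conditional expectation $E_\eta[\,\cdot\mid\O]$. Since $\mu$ is atomless, $x_+=x$ and $y_+=y$ $\eta$-a.e. Thus \eqref{eq:hinge} is condition (c) of Lemma~\ref{lem:trim}, and (b) gives \eqref{eq:jensen}. For a general $\mu$, stop when its mass reaches $n$ and use monotone convergence.
\end{proof}

\begin{remark}
By \eqref{eq:mom}, the variation of $y$ has an exponential moment when that of $x$ is essentially bounded. One cannot ask for $y\in\N^\infty$, nor for $\kappa=1$. Indeed, let the filtration be generated by a Brownian motion $B$, let $d=1$ and let $x_t=\one_{\{B_T>0\}}$ for all $t$. Then $M:=\op x$ is a continuous martingale. Condition (c) with the Lebesgue measure and with $\ell(z)=z$ and $\ell(z)=1-z$ shows that a $\kappa$-projection satisfies
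\[
1-\kappa(1-M_t)\le y_t\le\kappa M_t\quad\forall t\in(0,T).
\]
For $\kappa=1$, this would force $y=M$, which has infinite variation. For $\kappa>1$, the process $y$ moves by at least $1/2$ whenever $M$ crosses $[\frac1{4\kappa},1-\frac1{4\kappa}]$, and the number of such crossings is not essentially bounded.
\end{remark}

\section{The optimal constant}\label{sec:lower}

Let $C(\kappa)$ be the infimum of the constants $C$ such that, on every filtered probability space, every $x\in L^1(X)$ has a $\kappa$-projection $y$ with $E\|y\|\le CE\|x\|$. It depends on the norm but not on $T$.

Lower bounds for $C(\kappa)$ will come from the pairing of BV processes with {\em regular quasimartingales}. These are the processes $v=m+a$, where $m$ is a c\`adl\`ag martingale and $a$ is a continuous adapted process of integrable variation with $a_0=0$; see \cite[Corollary~7]{pp16}. If $|v|_*\le1$ and $v_T=0$, then
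\begin{equation}\label{eq:ibp}
-E\int y\,da\le E\|y\|
\end{equation}
for every $y\in\N^1$ with $E\int|y||da|_*<\infty$. Indeed, in the formula
\[
v_t\cdot y_{t+}=v_0\cdot y_0+\int_{[0,t]}v\,dy+\int_0^ty\,da+\int_0^ty\,dm,
\]
the last term is a local martingale and all the others have integrable suprema. The last term thus has mean zero, and \eqref{eq:ibp} follows by taking $t=T$.

Section~\ref{ssec:models} constructs processes $v$ for which a nonadapted process does much better than \eqref{eq:ibp} allows. Section~\ref{ssec:main} turns them into lower bounds and Section~\ref{ssec:duality} gives the dual form of the result.

\subsection{Stationary models}\label{ssec:models}

A {\em telegraph process with rate} $\delta>0$ is a stationary c\`adl\`ag Markov process $(\sigma_t)_{t\in\reals}$ with values in $\{-1,1\}$ that changes sign with intensity $\delta/2$. In its natural filtration, $E[\sigma_{t+r}\mid\F_t]=e^{-\delta r}\sigma_t$ for $r\ge0$, and $\sigma_t+\delta\int_0^t\sigma_rdr$ is a martingale.

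Let $s=(s^1,\dots,s^k)$ consist of independent telegraph processes with rates $\delta_1,\dots,\delta_k$, and let
\[
u:=(\delta_1s^1,\dots,\delta_ks^k),
\]
so that $-u$ is the drift of $s$. A {\em stationary functional} of $s$ is a process of the form $t\mapsto G(s_{t+\cdot})$, where $G$ is a bounded measurable function of the whole two-sided path. Such a process need not be adapted. As an irreducible finite Markov chain, $s$ is mixing, so every real-valued stationary functional $\rho$ satisfies
\begin{equation}\label{eq:mix}
\lim_{|t|\to\infty}\Cov(\rho_0,\rho_t)=0.
\end{equation}

A {\em $k$-dimensional model} consists of such an $s$ and two $\reals^k$-valued stationary functionals $x$ and $\dot x$ with $x_t-x_0=\int_0^t\dot x_rdr$. We denote it by $(s,x)$. Let $|\cdot|_p$ be the $\ell_p$-norm. We say that a pair $(F,V)$ is {\em attainable in $\ell_p^k$} if, for every $\epsilon>0$, there is a $k$-dimensional model with
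\[
E|1-u_0\cdot x_0|\le F+\epsilon\quad\text{and}\quad E|\dot x_0|_p\le V+\epsilon.
\]
The attainable pairs form a closed set. For $N>0$, the {\em accelerated} model
\[
s^N_t:=s_{Nt},\qquad x^N_t:=x_{Nt}/N
\]
has $u^N_t=Nu_{Nt}$ and $\dot x^N_t=\dot x_{Nt}$, so it gives the same two expectations.

The following lemma adds one coordinate to a model. The old coordinates are accelerated, and the new one is made to move in step with them.

\begin{lemma}\label{lem:comp}
Let $(F,V)$ be attainable in $\ell_p^k$, let $(\sigma,\xi)$ be a one-dimensional model with rate $1$ and $|\xi|\le1$, and let $g:=1-\sigma\xi$. Then
\[
\big(F\,Eg_0,\ E|(Vg_0,\dot\xi_0)|_p\big)
\]
is attainable in $\ell_p^{k+1}$.
\end{lemma}

\begin{proof}
Given $\epsilon>0$, let $(s,x)$ be as in the definition of attainability and independent of $\sigma$. By adding a nonnegative constant to $|\dot x|_p/(V+\epsilon)$, we get a stationary functional $\rho$ of $s$ with
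\[
E\rho_0=1\quad\text{and}\quad|\dot x|_p\le(V+\epsilon)\rho.
\]
For $\Delta>0$ and $N>0$, define
\[
\bar g_t:=\frac1\Delta\int_t^{t+\Delta}g_rdr,\qquad e_t:=\int_{-\infty}^t\exp(r-t)\,\dot\xi_r(\rho_{Nr}-1)dr
\]
and $z:=(\bar gx^N,\xi+e)$. Since $\dot e_t=\dot\xi_t(\rho_{Nt}-1)-e_t$, the pair $((s^N,\sigma),z)$ is a $(k+1)$-dimensional model with
\[
\dot z_t=(\bar g_t\dot x_{Nt},\ \dot\xi_t\rho_{Nt})+\Big(\frac{g_{t+\Delta}-g_t}{N\Delta}x_{Nt},\ -e_t\Big).
\]
As $0\le g\le2$, we get
\begin{align*}
|\dot z_0|_p&\le\rho_0\,|((V+\epsilon)\bar g_0,\dot\xi_0)|_p+\frac{2|x_0|_p}{N\Delta}+|e_0|,\\
1-(u_0^N,\sigma_0)\cdot z_0&=\bar g_0(1-u_0\cdot x_0)+(g_0-\bar g_0)-\sigma_0e_0.
\end{align*}
In both lines, the first term on the right is a function of $s$ times a function of $\sigma$. By independence and $E\bar g_0=Eg_0$,
\begin{align*}
E|\dot z_0|_p&\le E|((V+\epsilon)\bar g_0,\dot\xi_0)|_p+\frac{2E|x_0|_p}{N\Delta}+E|e_0|,\\
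E|1-(u_0^N,\sigma_0)\cdot z_0|&\le(F+\epsilon)Eg_0+E|g_0-\bar g_0|+E|e_0|.
\end{align*}
Independence also gives
\[
Ee_0^2\le\sup|\dot\xi|^2\int_{-\infty}^0\int_{-\infty}^0\exp(r+r')|\Cov(\rho_{Nr},\rho_{Nr'})|drdr',
\]
which tends to zero as $N\to\infty$, by \eqref{eq:mix} and dominated convergence. Since $g$ is right-continuous, $E|g_0-\bar g_0|\to0$ as $\Delta\to0$. It remains to let $N\to\infty$, $\Delta\to0$ and $\epsilon\to0$, in this order.
\end{proof}

We will use two one-dimensional models. The first one is responsible for the exact constant.

\begin{lemma}\label{lem:one}
For every $\theta\in(0,1)$ and $\epsilon>0$, there is a one-dimensional model $(\sigma,\xi)$ with rate $1$ such that
\[
|\xi|\le1,\qquad E[1-\sigma_0\xi_0]\le(1-\theta)^2+\epsilon,\qquad E|\dot\xi_0|\le\theta^2.
\]
\end{lemma}

\begin{proof}
Let $R:=1/\theta-1$. Consider a particle $W$ in $[-R,R]$ that moves with velocity $\sigma$ unless it is blocked by an endpoint. That is,
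\[
\dot W=\sigma(1-\chi),\quad\text{where}\quad\chi:=\one_{\{W=R\sigma\}}.
\]
An interval of length greater than $2R$ on which $\sigma$ is constant brings all trajectories to the same blocked position. Such intervals occur arbitrarily far in the past and in the future. Hence there is a unique trajectory defined on all of $\reals$, it is an adapted stationary functional of $\sigma$, and it is blocked at arbitrarily large times.

The drift of $W\sigma$ is $1-\chi-W\sigma$ and that of $W^2/2$ is $W\sigma-R\chi$. By stationarity, both have mean zero, so
\begin{equation}\label{eq:stat}
E\chi_0=\theta\quad\text{and}\quad E[W_0\sigma_0]=1-\theta.
\end{equation}
Let $\zeta_t$ be the value of $\sigma$ at the first time $r\ge t$ with $\chi_r=1$. In other words, $\zeta_t$ tells at which endpoint the particle will next be blocked. The bounded process $W+\sigma$ has drift $-\sigma\chi$, and it equals $(R+1)\sigma=\sigma/\theta$ when $\chi=1$. Optional stopping thus gives
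\begin{equation}\label{eq:stop}
E[\zeta_\tau\mid\F_\tau]=\theta(W_\tau+\sigma_\tau)
\end{equation}
for every finite stopping time $\tau\ge0$. By \eqref{eq:stat} and \eqref{eq:stop},
\[
E[1-\sigma_0\zeta_0]=1-\theta(2-\theta)=(1-\theta)^2.
\]

The process $\zeta$ is piecewise constant, and it can jump only at those sign changes of $\sigma$ that end a blocked period. The expected number of these in $(0,t]$ is $\frac12E\int_0^t\chi_rdr=\theta t/2$. At such a time $\tau$, we have $\zeta_{\tau-}=\sigma_{\tau-}=-\sigma_\tau$ and $W_\tau=R\sigma_{\tau-}$, so \eqref{eq:stop} gives
\[
E[\,|\zeta_\tau-\zeta_{\tau-}|\mid\F_\tau]=1-\sigma_{\tau-}E[\zeta_\tau\mid\F_\tau]=1-\theta(R-1)=2\theta.
\]
Thus $E|\zeta_t-\zeta_0|\le\theta^2t$ for $t>0$. The moving average $\xi_t:=\frac1\epsilon\int_t^{t+\epsilon}\zeta_rdr$ has $\dot\xi_t=(\zeta_{t+\epsilon}-\zeta_t)/\epsilon$ and $E|\xi_0-\zeta_0|\le\epsilon$, which gives the claim.
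\end{proof}

In the second model, the speed is bounded pointwise and not just in the mean.

\begin{lemma}\label{lem:two}
For every $V\in(0,1]$, there is a one-dimensional model $(\sigma,\xi)$ with rate $1$ such that
\[
|\xi|\le1/2,\qquad|\dot\xi|\le V/2,\qquad E[\sigma_0\xi_0]\ge\sqrt V/5.
\]
\end{lemma}

\begin{proof}
Let $L:=2/V$ and
\[
A_t:=\int_t^{t+L}\sigma_rdr,\qquad\xi_t:=\frac1{2L}\int_{t-L}^t\sgn(A_r)dr.
\]
The two pointwise bounds are clear. By stationarity,
\[
E[\sigma_0\xi_0]=\frac1{2L}\int_0^LE[\sigma_r\sgn(A_0)]dr=\frac{E|A_0|}{2L}.
\]
Since $L\ge2$, we have $EA_0^2=2(L-1+e^{-L})\ge L$. For $t_1<t_2<t_3<t_4$,
\[
E[\sigma_{t_1}\sigma_{t_2}\sigma_{t_3}\sigma_{t_4}]=e^{-(t_2-t_1)}e^{-(t_4-t_3)}.
\]
The integral of the right side over $\{t_1<t_2,\ t_3<t_4\}\subset[0,L]^4$ is $(EA_0^2/2)^2$. By the symmetry between the two pairs, at most half of it comes from $\{t_2<t_3\}$. Hence $EA_0^4\le24\cdot\frac12(EA_0^2/2)^2=3(EA_0^2)^2$. H\"older's inequality gives
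\[
(E|A_0|)^2\ge(EA_0^2)^3/EA_0^4\ge L/3,
\]
so $E[\sigma_0\xi_0]\ge(12L)^{-1/2}=\sqrt{V/24}$.
\end{proof}

\begin{theorem}\label{thm:models}
For every $d\ge1$ and $\theta\in(0,1)$, the pair $((1-\theta)^2,\theta^2/d)$ is attainable in $\ell_1^d$ and the pair $((1-\theta)^2,100\,\theta^2/d^2)$ is attainable in $\ell_\infty^d$.
\end{theorem}

\begin{proof}
For $d=1$, the first claim is Lemma~\ref{lem:one}. Assume that it holds in dimension $k$. By Lemmas~\ref{lem:comp} and~\ref{lem:one},
\[
\big((1-\theta_1)^2(1-\theta_2)^2,\ (1-\theta_1)^2\theta_2^2/k+\theta_1^2\big)
\]
is attainable in $\ell_1^{k+1}$ for all $\theta_1,\theta_2\in(0,1)$. Choose $\theta_1=\theta/(k+1)$ and $\theta_2=k\theta_1/(1-\theta_1)$. Then $(1-\theta_1)(1-\theta_2)=1-\theta$, and the second component equals $(k+1)\theta_1^2=\theta^2/(k+1)$. This proves the first claim.

Assume next that $(F,V)$ is attainable in $\ell_\infty^k$ and $V\in(0,1]$. The model of Lemma~\ref{lem:two} has $g\ge1/2$, so $|(Vg_0,\dot\xi_0)|_\infty=Vg_0$. Moreover,
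\[
Eg_0\le1-\sqrt V/5\le(1+\sqrt V/10)^{-2}.
\]
By Lemma~\ref{lem:comp}, $(1+\sqrt V/10)^{-2}(F,V)$ is attainable in $\ell_\infty^{k+1}$. Thus, if $r\ge1$ and $r^{-2}(R^2,1)$ is attainable in $\ell_\infty^k$, then $(r+1/10)^{-2}(R^2,1)$ is attainable in $\ell_\infty^{k+1}$. For any $R>0$, Lemma~\ref{lem:one} allows us to start from $k=1$ and $r=R+1$. It follows that $(R+d/10)^{-2}(R^2,1)$ is attainable in $\ell_\infty^d$. The second claim follows by choosing $R$ so that $R+d/10=d/(10\theta)$.
\end{proof}

\subsection{Lower bounds}\label{ssec:main}

Let $M$ be the universal constant in Milman's theorem (Theorem~\ref{thm:milman}). For the rest of the paper,
\[
D:=\begin{cases}
d&\text{if $|\cdot|$ is the $\ell_1$-norm},\\
d/100&\text{if $d\ge2$ and $|\cdot|$ is the $\ell_p$-norm with $1<p\le\infty$},\\
d/(200M)&\text{otherwise}.
\end{cases}
\]

\begin{lemma}\label{lem:test}
Let $T=2$ and let $\mu$ be the Lebesgue measure. For every $\theta\in(0,1)$ and $\epsilon>0$, there exist a filtered probability space, a nonnegative optional convex normal integrand $h$ and an $x\in L^1(X)$ such that
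\begin{equation}\label{eq:off}
EI_h(x)\le(1-\theta)^2+\epsilon,\qquad E\|x\|\le\theta^2/D+\epsilon
\end{equation}
and
\begin{equation}\label{eq:on}
EI_h(y)+E\|y\|\ge1\quad\forall y\in\N^1.
\end{equation}
\end{lemma}

\begin{proof}
Consider first the $\ell_p$-norm, $1\le p\le\infty$. Every vector in $\{-1,1\}^d$ has dual norm $\gamma:=d^{1-1/p}$, and $\gamma|\cdot|_p\le d|\cdot|_\infty$. Theorem~\ref{thm:models} therefore gives a $d$-dimensional model $(s,z)$ with
\[
E|1-u_0\cdot z_0|\le(1-\theta)^2+\epsilon\quad\text{and}\quad\gamma E|\dot z_0|\le\theta^2/D+\epsilon/2.
\]
After acceleration, we may assume that $\gamma|z|\le\epsilon/4$. Let $(\F_t)$ be the usual augmentation of the natural filtration of $s$, and let $\F$ be the completed $\sigma$-algebra generated by the whole path. Define
\[
(v_t,\bar u_t,x_t):=\begin{cases}
(s_t/\gamma,\ u_t/\gamma,\ \gamma z_t)&\text{if }t\in[0,1],\\
((2-t)s_1/\gamma,\ s_1/\gamma,\ 0)&\text{if }t\in(1,2],
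\end{cases}
\]
let $x_t:=0$ for $t>2$, and let
\[
h_t(\xi):=|\one_{[0,1]}(t)-\bar u_t\cdot\xi|.
\]
By stationarity, \eqref{eq:off} holds. The process $v$ is a regular quasimartingale with $da=-\bar u\,dt$, $|v|_*\le1$ and $v_2=0$. Since $\bar u$ is bounded, \eqref{eq:ibp} applies to every $y\in\N^1$, so
\[
EI_h(y)\ge1-E\int_0^2\bar u_t\cdot y_tdt\ge1-E\|y\|.
\]

For any other norm, let $L$, $k$ and $Q$ be as in Theorem~\ref{thm:milman}. By measurable selection, there is a Borel mapping $J:\reals^k\to L$ with $QJ(\xi)=\xi$ and $|J(\xi)|\le M|\xi|_2$. Let $h$ and $x$ be the example just constructed in $\ell_2^k$, with $\epsilon/M$ in place of $\epsilon$. Define $\tilde h_t(\xi):=h_t(Q\xi)$ for $\xi\in L$, $\tilde h_t(\xi):=+\infty$ for $\xi\notin L$, and
\[
\tilde x_t:=J(x_0)+\int_0^{t\wedge1}J(\dot x_r)dr+\one_{\{t>1\}}J(-x_1).
\]
Then $Q\tilde x=x$ and $E\|\tilde x\|\le100M\theta^2/k+\epsilon$, so $\tilde h$ and $\tilde x$ satisfy \eqref{eq:off}. If $y\in\N^1$ and $EI_{\tilde h}(y)<\infty$, then by left-continuity, $y_t\in L$ for all $t\in(0,2]$ almost surely. Let $y'$ equal $Qy$ on $(0,2]$, $Qy_{0+}$ at $0$ and $Qy_2$ after $2$. This process is adapted, $I_h(y')=I_{\tilde h}(y)$, and its Euclidean variation norm is at most $\|y\|$. Thus \eqref{eq:on} holds for $\tilde h$.
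\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
For every norm on $\reals^d$ and every $\kappa>1$,
\[
\frac{D\kappa}{\kappa-1}\le C(\kappa)\le\frac{d\kappa}{\kappa-1}.
\]
In particular, $C(\kappa)=d\kappa/(\kappa-1)$ for the $\ell_1$-norm.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $C>C(\kappa)$. The process $x$ of Lemma~\ref{lem:test} has a $\kappa$-projection $y$ with $E\|y\|\le CE\|x\|$, so \eqref{eq:on} gives
\begin{equation}\label{eq:key}
1\le\kappa EI_h(x)+CE\|x\|.
\end{equation}
Using \eqref{eq:off} and letting $\epsilon\to0$, we get
\begin{equation}\label{eq:min}
1\le\min_{\theta\in(0,1)}\Big\{\kappa(1-\theta)^2+\frac CD\theta^2\Big\}=\Big(\frac1\kappa+\frac DC\Big)^{-1},
\end{equation}
which means that $C\ge D\kappa'$.
\end{proof}

The first consequence compares a singular control problem with the one in which the controller knows the future but pays $\lambda$ times as much for moving. State constraints are allowed, since $h$ may take the value $+\infty$.

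\begin{corollary}\label{cor:control}
For every $\lambda>0$, every nonnegative optional convex normal integrand $h$ and every atomless optional $\mu$,
\[
\inf_{y\in\N^1}E\big[I_h(y)+\|y\|\big]\le\Big(1+\frac d\lambda\Big)\inf_{x\in L^1(X)}E\big[I_h(x)+\lambda\|x\|\big].
\]
The factor cannot be replaced by one smaller than $1+D/\lambda$. In particular, it is optimal for the $\ell_1$-norm.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\kappa=1+d/\lambda$, for which $d\kappa'=\kappa\lambda$. The second claim follows from Lemma~\ref{lem:test}, since the minimum of $(1-\theta)^2+\lambda\theta^2/D$ is $(1+D/\lambda)^{-1}$.
\end{proof}

The examples survive discretization of time. An {\em online rule} receives convex functions $f_1,f_2,\ldots:\reals^d\to[0,\infty)$ and chooses $y_i$ as a function of $f_1,\dots,f_i$ and, possibly, of an independent random seed.

\begin{corollary}\label{cor:chasing}
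Let $|\cdot|$ be an $\ell_p$-norm and let $C>0$. If there is an online rule such that
\begin{equation}\label{eq:comp}
E\Big[\sum_if_i(y_i)+\|y\|\Big]\le\kappa\sum_if_i(z_i)+C\|z\|
\end{equation}
for all finite sequences $(f_i)$ and $(z_i)$, then $1/\kappa+D/C\le1$. In $\ell_1^d$, such a rule exists if and only if
\[
\frac1\kappa+\frac dC\le1.
\]
In particular, the optimal competitive ratio in $\ell_1^d$, that is, the least possible value of $\kappa=C$, equals $d+1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sellke}, applied to $f_i/\lambda$ with $\lambda=d/(\kappa-1)$, gives \eqref{eq:comp} with $C=d\kappa'$. For the converse, take $v$, $\bar u$, $h$ and $x$ from the first part of the proof of Lemma~\ref{lem:test}, and include the seed in $\F_0$. Given $n$, let $t_i:=(i-1)/n$ and, for $i=1,\dots,2n$,
\[
\beta_i:=v_{t_i}-E[v_{t_{i+1}}\mid\F_{t_i}],\qquad f_i(\xi):=\Big|\frac1n\one_{\{i\le n\}}-\beta_i\cdot\xi\Big|,\qquad z_i:=\one_{\{i\le n\}}x_{t_i}.
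\]
We have $\|z\|\le\|x\|$. For $i\le n$, we have $n\beta_i=\bar u_{t_i}+O(1/n)$ uniformly, so by stationarity, $E\sum_if_i(z_i)\to EI_h(x)$ as $n\to\infty$.

The sequence $y$ chosen by the rule is adapted to $(\F_{t_i})$, and it is integrable by \eqref{eq:comp}. Since $v_2=0$, summation by parts gives
\[
E\sum_i\beta_i\cdot y_i=E\sum_iv_{t_i}\cdot(y_i-y_{i-1})\le E\|y\|,
\]
and hence
\begin{equation}\label{eq:don}
E\Big[\sum_if_i(y_i)+\|y\|\Big]\ge1.
\end{equation}
Taking expectations in \eqref{eq:comp} and letting $n\to\infty$, we get \eqref{eq:key} and thus \eqref{eq:min}.
\end{proof}

\begin{remark}
For $\ell_p$-norms, the lower bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:control} hold already in the filtration of a single Brownian motion. Indeed, the functions $f_i$ above are determined by the finite Markov chain $(s_{t_i})$. Replacing $z$ by its conditional expectation given the whole chain increases neither $E\sum_if_i(z_i)$ nor $E\|z\|$. Take times $0=b_0<a_1<b_1<\dots<a_{2n}<b_{2n}=T$, and generate the $i$th step of the chain from the Brownian increment over $[b_{i-1},a_i]$. Let $h:=f_i/(b_i-a_i)$ on $(a_i,b_i]$ and $h:=0$ elsewhere, and let $x:=z_i$ on $(b_{i-1},b_i]$, with $x_0=x_{T+}=0$. For $y\in\N^1$, the proof of \eqref{eq:don} applies to the averages of $y$ over the intervals $(a_i,b_i]$, with the $\sigma$-algebras $\F_{b_i}$. By convexity, this gives \eqref{eq:on}.
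\end{remark}

\subsection{Duality}\label{ssec:duality}

A regular quasimartingale $v=m+a$ with $v_T=0$ is the optional projection of the continuous process $a-a_T$. This is the representation used in \cite{pp16}, and it admits no bound in terms of $\sup|v|_*$. A bounded representation is obtained by running through the increments of $a$ at a random speed between $0$ and $\kappa$.

\begin{theorem}\label{thm:lift}
Let $v=m+a$ be a regular quasimartingale with $|v|_*\le1$ and $v_T=0$. There is a measurable process $Z$ with values in $[0,\kappa]$ such that $\op Z=1$ $|da|_*$-a.e.\ almost surely and
\[
w_t:=-\int_t^TZ\,da
\]
satisfies $\op w=v$ and $|w|_*\le d\kappa'$. For $\ell_p$-norms, the bound cannot be replaced by one smaller than $D\kappa'$. In particular, it is optimal when $|\cdot|_*$ is the $\ell_\infty$-norm.
\end{theorem}

\begin{proof}
Let $\mu:=|da|_*$ and $\eta(A):=E\int\one_Ad\mu$, and let $\Z$ be the set of densities associated with $\eta$ and $\G=\O$. Let $\B$ be the convex set of bounded processes $x\in L^1(X)$ with $E\|x\|\le1$.

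Given $x\in\B$, let $y$ be its $\kappa$-projection from Theorem~\ref{thm:upper}. Taking for $h$ the indicator function of a ball, in the sense of convex analysis, we see that $y$ is bounded $\eta$-a.e. By Lemma~\ref{lem:trim}, $y=E_\eta[Zx\mid\O]$ for some $Z\in\Z$. Since $da/d\mu$ is optional, \eqref{eq:ibp} gives
\[
-E\int Zx\,da=-E\int y\,da\le E\|y\|\le d\kappa'.
\]
The left side is bilinear in $(Z,x)$ and weak$^*$ continuous in $Z$, and $\Z$ is weak$^*$ compact. By the minimax theorem, a single $Z\in\Z$ satisfies $-E\int Zx\,da\le d\kappa'$ for all $x\in\B$. Take $x=\xi\one_{(t,\infty)}$, where $\xi$ is a bounded random vector with $E|\xi|\le1$. This gives $E[\xi\cdot w_t]\le d\kappa'$, so $|w_t|_*\le d\kappa'$ almost surely. By continuity, the bound holds for all $t$ simultaneously. For a stopping time $\tau\le T$,
\[
E[w_\tau\mid\F_\tau]=-E\Big[\int_\tau^T\op Z\,da\ \Big|\ \F_\tau\Big]=E[a_\tau-a_T\mid\F_\tau]=v_\tau.
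\]

Assume, conversely, that the statement holds with a bound $C$, and apply it to the process $v$ in the proof of Lemma~\ref{lem:test}. There $dw=-Z\bar u\,dt$, and $\eta$ is equivalent to $P\otimes dt$. Pathwise integration by parts gives $\int_0^2Z\bar u\cdot x\,dt\le C\|x\|$, so
\[
1=E\int_0^1Z\,dt=E\int_0^2Z(\one_{[0,1]}-\bar u\cdot x)dt+E\int_0^2Z\bar u\cdot x\,dt\le\kappa EI_h(x)+CE\|x\|.
\]
This is \eqref{eq:key}, so $C\ge D\kappa'$.
\end{proof}

\section{Appendix}

This section states the results quoted from the literature and proves Lemma~\ref{lem:trim}.

\subsection{Quoted results}

We use the minimax theorem in the following form; see \cite{fan53}. Let $A$ be a compact convex subset of a Hausdorff locally convex space and let $B$ be a convex set. If $\phi:A\times B\to\reals$ is affine in each variable and continuous in the first, then $\min_A\sup_B\phi=\sup_B\min_A\phi$.

The following is proved in \cite{sel20}; see Proposition~2.1, Theorem~4.1 and, for general norms, Section~5.2 there. The rule is the functional Steiner point.

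\begin{theorem}[Sellke]\label{thm:sellke}
For every norm on $\reals^d$, there is a deterministic rule that assigns to convex functions $f_1,\dots,f_n:\reals^d\to[0,\infty)$ points $y_1,\dots,y_n$, with $y_i$ depending only on $f_1,\dots,f_i$, such that
\[
\sum_if_i(y_i)\le\opt\quad\text{and}\quad\|y\|\le d\cdot\opt,
\]
where $\opt:=\inf_z\{\sum_if_i(z_i)+\|z\|\}$.
\end{theorem}

The following is the quotient of a subspace theorem of \cite{mil85}.

\begin{theorem}[Milman]\label{thm:milman}
There is a universal constant $M\ge1$ with the following property. For every norm on $\reals^d$, there exist a subspace $L\subseteq\reals^d$, an integer $k\ge d/2$ and a linear mapping $Q:L\to\reals^k$ such that $|Qz|_2\le|z|$ for all $z\in L$, and every $\xi\in\reals^k$ equals $Qz$ for some $z\in L$ with $|z|\le M|\xi|_2$.
\end{theorem}

\subsection{Proof of Lemma~\ref{lem:trim}}

The set $\Z$ is convex and weak$^*$ compact, and the linear mapping $Z\mapsto E_\eta[Z\xi\mid\G]$ is continuous from the weak$^*$ topology of $L^\infty$ to the weak topology of $L^1$. This gives the first claim. The infimum of $\int\alpha(1-Z)d\eta$ over simple $\G$-measurable $\alpha$ is $0$ if $E_\eta[Z\mid\G]=1$ and $-\infty$ otherwise. The left side of \eqref{eq:cvar} thus equals
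\[
\max_{0\le Z\le\kappa}\inf_\alpha\int[\alpha+Z(\beta\cdot\xi-\alpha)]d\eta,
\]
and the minimax theorem gives \eqref{eq:cvar}.

Assume that $y=E_\eta[Z\xi\mid\G]$ with $Z\in\Z$. The measure $Z\eta$ agrees with $\eta$ on $\G$, and $y$ is the conditional expectation of $\xi$ under $Z\eta$. Jensen's inequality, applied to a regular conditional distribution of $\xi$ under this measure, gives
\[
\int h(y)d\eta=\int h(y)Zd\eta\le\int h(\xi)Zd\eta\le\kappa\int h(\xi)d\eta.
\]
Thus (a) implies (b). Taking $h=\one_A\ell^+$ with $A\in\G$ shows that (b) implies (c). If (c) holds, then for simple $\G$-measurable $\alpha$ and $\beta$,
\[
\int\beta\cdot y\,d\eta\le\int[\alpha+(\beta\cdot y-\alpha)^+]d\eta\le\int[\alpha+\kappa(\beta\cdot\xi-\alpha)^+]d\eta.
\]
By \eqref{eq:cvar} and the norm density of simple functions in $L^\infty(\G;\reals^d)$, no continuous linear functional separates $y$ strictly from $K(\xi\mid\G)$. Hence (a) holds.\qed

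\end{document}
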